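# On the critical penalty of Metropolis chains for constrained coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Metropolis chain on the $q$-color assignments of a random $d$-regular graph with $n$ vertices, with a penalty $\lambda$ for each monochromatic edge. For $q$ large and $q\le d<2(q-1)\ln(q-1)$, we locate its transition from fast to slow mixing. With high probability, the spectral gap is at least $1/(qn)$ if $(1-e^{-\lambda})d/q\le\ln q-7\ln\ln q$. It is exponentially small in $n$ for each fixed finite $\lambda$ with $(1-e^{-\lambda})d/q\ge\ln q+7\ln\ln q$. The slow region overlaps the region of non-reconstruction on the tree. If $d/q\le\ln q-7\ln\ln q$, every penalty sequence tending to infinity simulates the uniform proper coloring.

*Keywords:* Constrained simulation; Metropolis algorithm; antiferromagnetic Potts model; random regular graph; spectral gap

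## 1 Introduction and notations

Let $G$ be a uniformly random $d$-regular graph on a set $V$ of $n$ vertices, and let $E=\{1,\dots,q\}^V$. For $x\in E$, let $J(x)$ be the number of monochromatic edges. The penalized distribution
$$\pi_\lambda(x)=Z_\lambda^{-1}e^{-\lambda J(x)}$$
is the antiferromagnetic Potts model. We write $\pi_\infty$ for the uniform distribution on the set $\{J=0\}$ of proper colorings.

Let $x^{vc}$ be $x$ with the color of $v$ replaced by $c$. The Metropolis kernel $P_\lambda$ draws $(v,c)$ uniformly and moves to $x^{vc}$ with probability $e^{-\lambda[J(x^{vc})-J(x)]^+}$. For a penalty sequence $(\lambda_k)$, put $P^{(m,k)}=P_{\lambda_{m+1}}\cdots P_{\lambda_k}$. Two problems arise:

1. Problem **[F]**: find the penalties at which the chain forgets every initial state in polynomial time.
2. Problem **[S]**: simulate $\pi_\infty$ by letting $\lambda_k\to\infty$.

Following (Geman, 1990), (Yao, 1999) solved **[S]** on an arbitrary finite space, with graph coloring as the illustration. His bound on the ergodicity coefficients allows for the worst possible energy barriers. Here it admits the sequences $\lambda_k=c\ln k$ only for $c\le1/(nd)$, and these need exponential time to reach even a fixed penalty. The purpose of this note is to determine when the barriers are real.

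Throughout, $q$ exceeds a sufficiently large absolute constant and
$$q\le d<2(q-1)\ln(q-1).\tag{1}$$
The integers $d,q$ are fixed, and "whp" means with probability tending to one as $n\to\infty$ with $dn$ even. Under (1), $G$ is whp $q$-colorable (Kemkes et al., 2010). Set $L=\ln q$ and $s(\lambda)=1-e^{-\lambda}$. We prove that whp the spectral gap of $P_\lambda$ is
$$\text{at least } 1/(qn)\quad\text{if}\quad s(\lambda)\,d/q\le L-7\ln L,\tag{2}$$
$$\text{at most } 2e^{-n/(qL)}\quad\text{if}\quad s(\lambda)\,d/q\ge L+7\ln L,\tag{3}$$
where $\lambda$ is fixed and finite in (3). Thus, for $d\sim aq\ln q$ with $1<a<2$, the critical penalty tends to $\ln\frac a{a-1}$ as $q\to\infty$. For $a<1$ there is no critical penalty, and **[S]** is solved in $O(n^2\ln n)$ steps. The full statements are in Section 7.

To our knowledge, previous results on single-site dynamics stop well short of (2). On random regular graphs, the criterion of (Schiller, 2026) gives rapid mixing for proper colorings when $q\ge d+C\sqrt d$, and for the Potts model when $\lambda\le c/\sqrt d$ (see the account in arXiv:2612.35408). Proper colorings with $q\ge d+2$ are treated on all graphs in arXiv:2612.51126. For Erdős–Rényi graphs, $d\sim q\ln q$ is where the proper colorings cease to be connected (Anastos and Frieze, 2018) and shatter (Achlioptas and Coja-Oghlan, 2008).

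Specially designed algorithms can sample under non-reconstruction conditions, see (Galanis and Zhang, 2026) and arXiv:2612.35408. For the hard-core model, single-site dynamics has been conjectured to mix rapidly up to reconstruction (Chen et al., 2025; Göbel et al., 2026). Corollary 2 shows that the corresponding statement for the Potts antiferromagnet is false. A comparable early onset of metastability in spherical spin glasses is studied in (Ben Arous and Jagannath, 2024).

We write $A$ for the adjacency matrix, $N(v)$ for the neighborhood of $v$, and $\nu[f]=\sum_x\nu(x)f(x)$. The total variation distance $\|\cdot\|$ takes values in $[0,1]$. Dobrushin's coefficient is $a(Q)=1-\max_{x,x'}\|Q(x,\cdot)-Q(x',\cdot)\|$. In Sections 2–5, the letter $C$ denotes absolute constants.

## 2 Main steps

In Sections 2–5 we fix $\lambda_*\in(0,\infty]$ satisfying the condition in (2), and a finite $\lambda\in[0,\lambda_*]$. We write $\pi=\pi_\lambda$, $s=s(\lambda)$, $s_*=s(\lambda_*)$ and
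$$\Theta=qe^{-s_*d/q}\ge L^7,\qquad \ell=\Theta/4.$$
Let $n_{vc}(x)$ be the number of neighbors of $v$ with color $c$. Set
$$r_{vc}=(1-s)^{n_{vc}},\qquad \ell_v=\sum_c r_{vc},\qquad \nabla_{vc}f(x)=f(x^{vc})-f(x).$$
Neither $r_{vc}$ nor $\ell_v$ depends on $x_v$. The generator $\mathcal Lf=\sum_{v,c}r_{vc}\nabla_{vc}f$ is reversible for $\pi$. It is irreducible because the penalty is finite.

For each $(v,c)$, define the measure $\nu_{vc}(x)=\pi(x)r_{vc}(x)$. For $u\ne v$, put $\tilde r_{uc'}=(1-s1_{\{u\sim v,\,c'=c\}})r_{uc'}$ and $\tilde\ell_u=\sum_{c'}\tilde r_{uc'}\ge\ell_u-1$. Under $\nu_{vc}$, the law of $x_u$ given the other colors is $\tilde r_{u\cdot}/\tilde\ell_u$. Denoting its variance by $\mathrm{Var}_u$, set
$$\mathcal D^u_{vc}(\phi)=\tfrac12\sum_{c'}\nu_{vc}[\tilde r_{uc'}(\nabla_{uc'}\phi)^2]=\nu_{vc}[\tilde\ell_u\mathrm{Var}_u\phi],\qquad \mathcal D_{vc}=\sum_{u\ne v}\mathcal D^u_{vc}.$$
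Given $f$, let $\phi_{vc}=\nabla_{vc}f$ and $g_c=(r_{vc}\phi_{vc})_{v\in V}$, and define
$$\mathcal N=\sum_{v,c}\nu_{vc}[\phi_{vc}^2]=-2\pi[f\mathcal Lf],$$
$$\mathcal Q=\sum_{v,c}\big\{\nu_{vc}[\ell_v\phi_{vc}^2]+\mathcal D_{vc}(\phi_{vc})\big\},\qquad \mathcal I=s\sum_c\pi[\langle g_c,Ag_c\rangle].$$

**Lemma 1** *We have $\pi[(\mathcal Lf)^2]=\frac12\mathcal Q+\mathcal I$.*

**Proof.** Expand the square. The terms with the same vertex $v$ give $\pi[\ell_v^2\mathrm{Var}_vf]=\frac12\sum_c\nu_{vc}[\ell_v\phi_{vc}^2]$, the variance here being taken under $\pi$. For $u\ne v$, write $r_{uc'}=\tilde r_{uc'}+s1_{\{u\sim v,\,c'=c\}}r_{uc'}$. The second summand gives $\mathcal I$.

For the first summand, fix the colors outside $\{u,v\}$. The weight $\pi(x)r_{vc}\tilde r_{uc'}$ is invariant under each of the exchanges $x_v\leftrightarrow c$ and $x_u\leftrightarrow c'$. Indeed, if $u\sim v$, it contains the interaction factor of each of the four pairs in $\{x_v,c\}\times\{x_u,c'\}$ exactly once. Averaging $\nabla_{vc}f\,\nabla_{uc'}f$ over these exchanges gives $\frac14(\nabla_{uc'}\nabla_{vc}f)^2$. The sum of these terms is $\frac12\sum_{v,c}\mathcal D_{vc}(\phi_{vc})$. ■

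This is a Bochner identity in the sense of (Boudou et al., 2006). For the hard-core model, (Göbel et al., 2026) discard the second-order terms and bound the interaction by the least eigenvalue of $A$. We keep these terms, in the spirit of (Helffer and Sjöstrand, 1994), and use them to compensate for the configurations where pointwise bounds fail. The bound (2) will follow from two conditions, valid for all $f$:

**(C1)** $-\mathcal I\le\frac14\mathcal Q+CL^6\mathcal N$;

**(C2)** $\mathcal Q\ge\ell\mathcal N/120$.

The bound (3) will follow from a third condition, in the other range of penalties:

**(C3)** There is a nonempty $\Omega\subset E$, disjoint from its image under the exchange of colors 1 and 2, such that $\pi_\lambda(\partial\Omega)\le e^{-n/(qL)}\pi_\lambda(\Omega)$.

Here $\partial\Omega$ is the set of states outside $\Omega$ that are one recoloring away from it.

We shall twice use a standard inequality (see e.g. (Bakry et al., 2008)). If a generator $M$ is reversible for $\nu$ and $\Psi>0$, then
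$$\nu\big[(-M\Psi/\Psi)\,\phi^2\big]\le\nu[\phi(-M\phi)].\tag{4}$$
It follows by summing $(\Psi-\Psi')(\phi^2/\Psi-\phi'^2/\Psi')\le(\phi-\phi')^2$ over the transitions.

## 3 Properties of the random graph

**Lemma 2** *Draw at most $d$ independent colors, and let $n_c$ count the occurrences of $c$. Assume either that the draws are identically distributed, or that all their atoms are at most $2/\ell$. If $\mathcal C$ is a set of $q'\ge q-5q/L^2$ colors, then, with $0^0=1$,*
$$\mathbb P\Big(\sum_{c\in\mathcal C}(1-s_*)^{n_c}<\ell\Big)\le e^{-\Theta/16}.$$

**Proof.** If $p_i$ is the law of the $i$-th draw, the sum has mean $\sum_{c\in\mathcal C}\prod_i(1-s_*p_i(c))$. By Jensen's inequality, this is at least $q'(1-s_*/q')^d$ in the first case, and at least $q'\exp[-(1+4/\ell)s_*d/q']$ in the second. Since $s_*d/q\le L$, both exceed $\Theta/2$.

Occupancy numbers of independent draws are negatively associated. So are decreasing functions of the individual numbers, and Chernoff's bound applies to them (Dubhashi and Ranjan, 1998). As the summands lie in $[0,1]$, the result follows. ■

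Put $A(X,Y)=\langle1_X,A1_Y\rangle$ and $\bar A(X,Y)=d|X||Y|/n$. Let $d_0=d/L^3$, so that $d_0\le2q/L^2$.

**Lemma 3** *Whp the following hold, with an absolute constant $C_0$.*

**(G1)** *Each neighborhood spans at most one edge. Two distinct vertices have at most two common neighbors.*

**(G2)** *For all $X,Y\subset V$, with $t=L\max(|X|,|Y|)$,*
$$|A(X,Y)-\bar A(X,Y)|\le C_0\Big(\sqrt{\bar A(X,Y)\,t}+t\Big).$$

**(G3)** *For every $x\in E$, at most $n/(2L^3)$ vertices $v$ satisfy $\sum_c(1-s_*)^{n_{vc}(x)}<\ell$.*

**Proof.** It suffices to work with a uniform pairing of the $dn$ half-edges, since the resulting graph is simple with probability bounded away from zero (Wormald, 1999).

*(G1).* A violation gives a subgraph on at most five vertices with more edges than vertices. The expected number of these is $O(1/n)$.

*(G2).* Assume $|X|\le|Y|=y$. The probability that some set of size $k\le n/d^3$ spans at least $2k$ edges is at most
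$$\sum_{k\le n/d^3}\binom nk\binom{(dk)^2/2}{2k}\Big(\frac2{dn}\Big)^{2k}\le\sum_{k\le n/d^3}\Big(\frac{e^3d^2k}{4n}\Big)^k=o(1).$$
Hence whp $A(X,Y)\le8y$ whenever $y\le n/(2d^3)$. Since also $\bar A(X,Y)\le y$, this case is settled.

For larger $y$, there are at most $(en/y)^{2y}\le e^{7t}$ pairs $(X,Y)$. Generate the pairing by splitting the half-edges uniformly into two halves and choosing a uniform bijection between them. Let $k_1$ count the half-edges of $X$ in the first half, and $k_2$ those of $Y$ in the second. Both are hypergeometric. Given the split, the number of pairs joining these two sets is hypergeometric with mean $2k_1k_2/(dn)$.

A hypergeometric variable of mean $\mu$ lies within $C(\sqrt{\mu t}+t)$ of $\mu$, except with probability $2e^{-8t}$. Apply this to the three variables. The number of pairs is then within $C(\sqrt{\bar At}+t)$ of $\bar A/2$. Add the same count with the halves interchanged to get $A(X,Y)$, and take a union bound.

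*(G3).* Call a vertex *poor* if it satisfies the inequality in (G3). Suppose that $T$ consists of $k=\lceil n/(2L^3)\rceil$ poor vertices. By (G2), $A(T,T)\le d_0k$. So at least $k/2$ vertices of $T$ have at most $2d_0$ neighbors in $T$.

Fix $x$ and $T$. Reveal the pairs inside $T$, and then the other partners of these $k/2$ vertices, one vertex at a time. At each stage the partners are drawn without replacement from at least $dn/2$ half-edges. Their colors are therefore within total variation $O(1/n)$ of an i.i.d. sample.

Apply Lemma 2, omitting the colors of the neighbors inside $T$. Each vertex is poor with conditional probability at most $e^{-\Theta/17}$. The union bound is $(2q)^n\exp[-\Theta n/(68L^3)]=o(1)$. ■

Until the end of Section 5 we assume (G1)–(G3). The next inequality replaces the bound on the least eigenvalue. Its advantage is that the right-hand side adapts to the support of the vector. The dyadic rounding in the proof comes from (Bilu and Linial, 2006).

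**Lemma 4** *For $g\in\mathbb R^V$, put $\|g\|_v^2=g_v^2+\sum_{u\sim v}g_u^2$. There is an absolute constant $C_1\ge1$ such that*
$$-\langle g,Ag\rangle\le C_1L^2\sum_v|g_v|\,\|g\|_v.$$

**Proof.** Round each nonzero coordinate independently to one of the two adjacent signed powers of two, preserving its mean. This preserves the mean of the left side, because $A$ has zero diagonal. It multiplies the right side by at most four. So we may assume that the nonzero values of $g$ are signed powers of two.

For such a value $\alpha$, put $X_\alpha=\{g=\alpha\}$, $\xi_\alpha=d|X_\alpha|/n$ and $\Sigma_\alpha=\sum_{v\in X_\alpha}|g_v|\|g\|_v$. Call $X_\alpha$ *large* if $\xi_\alpha\ge C'L$, where $C'$ is a large constant depending on $C_0$.

Let $\Delta_{\alpha\beta}=|A(X_\alpha,X_\beta)-\bar A(X_\alpha,X_\beta)|$ if both sets are large, and $\Delta_{\alpha\beta}=A(X_\alpha,X_\beta)$ otherwise. The sum of $\alpha\beta\bar A(X_\alpha,X_\beta)$ over pairs of large sets is a square. Therefore
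$$-\langle g,Ag\rangle\le\sum_{\alpha,\beta}|\alpha\beta|\Delta_{\alpha\beta}.$$
For fixed $\alpha$, the terms with $|\beta|<|\alpha|/d$ total at most $2\alpha^2|X_\alpha|\le2\Sigma_\alpha$. There are at most $CL$ values $\beta$ with $1/d\le|\beta/\alpha|\le d$. By symmetry, it is enough to prove
$$|\alpha\beta|\Delta_{\alpha\beta}\le CL(\Sigma_\alpha+\Sigma_\beta).\tag{5}$$

*Case 1: one set, say $X_\alpha$, is not large.* By (G2), every set $Y$ spans at most $A(Y\cap X_\alpha,Y)\le CL|Y|$ edges meeting $X_\alpha$. By repeatedly removing a vertex of least degree, we can orient the edges meeting $X_\alpha$ with out-degrees at most $2CL$. An edge between $X_\alpha$ and $X_\beta$ with tail $v$ satisfies $|\alpha\beta|\le|g_v|\|g\|_v$. This gives (5).

*Case 2: both sets are large, and $|X_\alpha|\le|X_\beta|$.* If $Y\subset X_\beta$ and $|Y|\ge|X_\beta|/2$, then (G2) gives $A(X_\alpha,Y)\ge\xi_\alpha|Y|/2$. So at least half the vertices of $X_\beta$ have at least $\xi_\alpha/2$ neighbors in $X_\alpha$. Hence $\Sigma_\beta\ge\frac12|\alpha\beta||X_\beta|\sqrt{\xi_\alpha/2}$. On the other hand, (G2) gives $\Delta_{\alpha\beta}\le2C_0|X_\beta|\sqrt{\xi_\alpha L}$. Again (5) follows. ■

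## 4 Condition (C1) on the interaction term

By (G1), we can fix for each $u$ an independent set $R_u\subset N(u)$ that omits at most one neighbor. For $z\in R_u$, all the weights $r_{zc}$ are determined by the colors outside $R_u$.

Fix a color $c$. For each power of two $\tau\in[1/d,d]$, call
$$Z=\{z\in R_u:\tau\le\ell_z<2\tau\}$$
a *group* of $u$. There are at most $4L$ groups. A group is *crowded* if $s\sum_{z\in Z}r_{zc}/\ell_z>40L$. For $v\sim u$, set
$$B_{vu}=s\,r_{uc}\sum_{z\in Z}r_{zc}$$
if $v$ belongs to a crowded group $Z$ of $u$, and $B_{vu}=0$ otherwise. The vertices of a crowded group quickly take the color $c$ and make $r_{uc}$ small. The following lemma expresses this.

**Lemma 5** *For $v\sim u$ and every $\phi$,*
$$\nu_{vc}[B_{vu}\phi^2]\le d^{-1}\nu_{vc}[\phi^2]+32\sum_{z\in R_u\setminus\{v\}}\mathcal D^z_{vc}(\phi).$$

**Proof.** Condition on the colors outside $R_u$. This determines the groups and which of them are crowded. We may assume that $v$ lies in a crowded group $Z$, with parameter $\tau$. Condition further on all colors outside $Z'=Z\setminus\{v\}$.

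No vertex of $Z'$ is adjacent to $v$. Hence the colors in $Z'$ are independent, $\tilde\ell_z=\ell_z\ge\tau$, and $x_z=c$ has probability $p_z=r_{zc}/\ell_z$. Let $y=\sum_{z\in Z'}p_z$, so that $39L\le sy\le d$. Let $H$ be the number of vertices of $Z'$ with color $c$. Then
$$B_{vu}\le4\tau sy(1-s)^H\le4\tau\big(sy1_{\{H\le y/4\}}+de^{-sy/4}\big).$$

Let $M$ be the generator that resamples each vertex of $Z'$ at rate one, and put $b=1-s/2$. Since $1/b-1\le s$,
$$-\frac{Mb^H}{b^H}=\sum_{z\in Z'}\Big[1-(1-sp_z/2)\,b^{-1_{\{x_z=c\}}}\Big]\ge s(y/2-H).$$
Take $\Psi=b^{y/4}+b^H$. The ratio $b^H/\Psi$ is at least $1/2$ when $H\le y/4$, and at most $e^{-sy/8}$ when $H>y/2$. Thus
$$-M\Psi/\Psi\ge\tfrac18sy1_{\{H\le y/4\}}-de^{-sy/8}.$$
It follows that $B_{vu}\le32\tau(-M\Psi/\Psi)+36d^2e^{-39L/8}$. The last term is at most $1/d$. Apply (4), use $\tau\mathrm{Var}_z\phi\le\tilde\ell_z\mathrm{Var}_z\phi$, and average over the conditioning. ■

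**Proposition 1** *Condition (C1) holds.*

**Proof.** Fix $x$ and $c$, and drop the index $c$, so that $g_v=r_v\phi_v$. Let $0<\theta\le1$. Write $v\to u$ if $v$ lies in a crowded group of $u$. Then
$$\|g\|_v\le|g_v|+\sum_{u:\,v\to u}|g_u|+\sqrt{S_v},\qquad S_v=\sum_{u\sim v,\ v\not\to u}g_u^2.$$
We multiply by $s|g_v|$ and sum over $v$. The first term contributes at most $\sum_vr_v\phi_v^2$.

For the second term, consider a crowded group $Z$ of $u$, and put $D=\sum_{v\in Z}r_v$. From $s|\phi_u\phi_v|\le\phi_u^2/(\theta D)+\theta sD\phi_v^2$ we get
$$s\sum_{v\in Z}|g_ug_v|\le\theta^{-1}r_u\phi_u^2+\theta\sum_{v\in Z}B_{vu}r_v\phi_v^2.$$

For the third term,
$$s|g_v|\sqrt{S_v}\le\theta(1+\ell_v)r_v\phi_v^2+\frac{sr_v}{\theta(1+\ell_v)}S_v.$$
A vertex $v\in R_u$ that lies in no group has $\ell_v<2/d$ or $\ell_v>d$, and therefore $r_v/(1+\ell_v)\le2/d$. Hence, for each $u$,
$$\sum_{v\sim u,\ v\not\to u}\frac{sr_v}{1+\ell_v}\le160L^2+3.$$
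Since $g_u^2\le r_u\phi_u^2$, these estimates give
$$s\sum_v|g_v|\|g\|_v\le\sum_vr_v\phi_v^2\Big(\theta\ell_v+\theta\sum_{u\sim v}B_{vu}+CL^2/\theta\Big).$$

Integrate against $\pi$, sum over $c$, and apply Lemmas 4 and 5. By (G1), a vertex $z\ne v$ belongs to at most two of the sets $R_u$ with $u\sim v$. We obtain
$$-\mathcal I\le C_1L^2\big(64\theta\mathcal Q+CL^2\theta^{-1}\mathcal N\big).$$
Choose $\theta=1/(256C_1L^2)$. ■

## 5 Condition (C2) on the blocked vertices

Fix $(v,c)$, and omit these indices from $\nu$, $\mathcal D$ and $\mathcal D^z$. Let $U=U(x)=\{u:\ell_u<\ell\}$ be the set of *blocked* vertices. Since $\lambda\le\lambda_*$, (G3) gives $|U|\le n/(2L^3)$ for every $x$.

Call $u$ *exposed* if $u\in U$ and $|R_u\cap U|\le d_0$. Denote this event by $F_u$. It depends only on the colors within distance two of $u$.

Let $\Pi_u$ be the operator that resamples the vertices of $R_u\setminus(U\cup\{v\})$ according to $\nu$, given all other colors. This set of vertices is determined by the colors outside $R_u$, so $\Pi_u$ is a conditional expectation. The next lemma is a local uniformity estimate of the kind used in (Dyer and Frieze, 2003). Put $p=e^{-\Theta/16}$.

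**Lemma 6** *We have $\Pi_u1_{F_u}\le p$, and for every $\phi$,*
$$\nu[(\phi-\Pi_u\phi)^2]\le\frac2\ell\sum_{z\in R_u\setminus\{v\}}\mathcal D^z(\phi),\tag{6}$$
$$\nu[1_{F_u}\phi^2]\le2p\,\nu[\phi^2]+\frac4\ell\sum_{z\in R_u\setminus\{v\}}\mathcal D^z(\phi).\tag{7}$$

**Proof.** The resampled colors are independent. Each resampled vertex has $\tilde\ell_z\ge\ell/2$, so its atoms are at most $2/\ell$. The Efron–Stein inequality gives (6).

If $|R_u\cap U|>d_0$, then $F_u$ cannot occur after resampling. Otherwise, at most $d_0+2$ neighbors of $u$ are kept fixed. Omitting their colors, Lemma 2 gives $\Pi_u1_{F_u}\le p$. Finally, (7) follows from $\phi^2\le2(\Pi_u\phi)^2+2(\phi-\Pi_u\phi)^2$. ■

Let $K=\lceil\sqrt d\rceil$. A *cascade* is a sequence of sets $D_0=\{v\},D_1,\dots,D_j$ with $|D_i|=K^i$ and $D_{i+1}\subset N(D_i):=\bigcup_{u\in D_i}N(u)$.

**Lemma 7** *If $v\in U$, there is a cascade such that at least half the vertices of its last set are exposed.*

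**Proof.** Suppose that $D_j\subset U$ has been constructed, and that the set $D$ of its non-exposed vertices has $|D|>K^j/2$. Put $Y=N(D)\cap U$. Then $A(D,Y)>d_0|D|$, whereas $\bar A(D,Y)\le d_0|D|/2$. By (G2),
$$\max(|D|,|Y|)\ge\frac{d_0|D|}{CL}\ge2K|D|.$$
So we can choose $D_{j+1}\subset Y$ of size $K^{j+1}$. The construction must stop, since $V$ is finite. ■

**Proposition 2** *Condition (C2) holds.*

**Proof.** We show that for every $\phi$,
$$\nu[1_{\{v\in U\}}\phi^2]\le\tfrac12\nu[\phi^2]+\frac{60}\ell\mathcal D(\phi).\tag{8}$$
Since $1\le\ell_v/\ell+1_{\{v\in U\}}$, this gives $\nu[\phi^2]\le\frac{120}\ell\{\nu[\ell_v\phi^2]+\mathcal D(\phi)\}$. Condition (C2) follows by summing over $(v,c)$. We split the event $\{v\in U\}$ according to the length $j$ of a cascade given by Lemma 7.

**Short cascades, $j\le12$.** Let $\Gamma_j$ be the set of endpoints of walks of length $j$ from $v$. The indicator of this case is at most
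$$\sum_{j=0}^{12}2K^{-j}\sum_{u\in\Gamma_j}1_{F_u}.$$
Apply (7). The coefficient of $\nu[\phi^2]$ is at most $52d^6p\le1/4$. For $z\ne v$, the size of $N(z)\cap\Gamma_j$ is at most $1$ for $j=0$, at most $2$ for $j=1$, and at most $d$ for $j\ge2$. So the coefficient of $\mathcal D^z(\phi)$ is at most $\frac4\ell(2+4/K+4d/K^2)\le28/\ell$.

**Long cascades, $j\ge13$.** Fix a partition of $V$ into at most $d^3$ classes, such that distinct vertices of a class are at distance at least four. Since $K^7\ge2d^3$, some class contains $K^{j-7}$ exposed vertices of $D_j$.

Let $\mathcal S$ be the family of sets $S$ with the following property. For some $i\ge6$ and some cascade $D_0,\dots,D_i$, the set $S$ has size $K^i$ and consists of endpoints of walks of length seven from $D_i$. This family does not depend on $x$, and its members have size at least $d^3$. The number of members of size $K^i$ is at most
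$$\binom{d^7K^i}{K^i}\prod_{h=1}^i\binom{dK^{h-1}}{K^h}\le d^{10K^i}.$$
For a class $I$, let $F^I$ be the event that some $S\in\mathcal S$ with $S\subset I$ consists of exposed vertices. A long cascade forces one of the events $F^I$.

Fix $I$, and put $M=\sum_{u\in I}(\Pi_u-\mathrm{Id})$ and $\vartheta=d^{-24}$. For $S\subset I$, let $k_S$ be the number of exposed vertices in $S$, and let $\Phi_S=\vartheta^{|S|-k_S}$.

The operator $\Pi_u$ does not affect $F_{u'}$ for any other $u'\in I$. So it fixes $\Phi_S$ when $u\notin S$. When $u\in S$, Lemma 6 gives $\Pi_u\Phi_S\le(\vartheta+p)\Phi_{S\setminus\{u\}}$. This is at most $\frac12\Phi_S$ if $u$ is exposed, and at most $\frac98\Phi_S$ otherwise. Hence
$$M\Phi_S\le\Big(\frac{|S|}8-\frac{k_S}2\Big)\Phi_S\le-\frac{|S|}8\Phi_S+\frac{|S|}4\vartheta^{|S|/2}.$$
The last step is checked separately for $k_S\ge|S|/2$ and $k_S<|S|/2$.

Take $\Psi=1+\sum_{S\in\mathcal S,\,S\subset I}\Phi_S$. The constant terms sum to at most $\sum_{k\ge d^3}kd^{-2k}\le1/d$. Since $\Psi\ge2$ on $F^I$,
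$$-M\Psi/\Psi\ge\frac{d^3}{16}1_{F^I}-\frac1d.$$
The sets $R_u$, $u\in I$, are disjoint. So (4) and (6) give
$$\nu[1_{F^I}\phi^2]\le\frac{16}{d^3}\Big(\frac1d\nu[\phi^2]+\frac2\ell\mathcal D(\phi)\Big).$$
Summing over the classes and adding the contribution of short cascades proves (8). ■

## 6 Condition (C3) on the bottleneck

We now fix a finite $\lambda$ satisfying the condition in (3), and write $s=s(\lambda)$. Then $\sigma=sd/q$ lies in $[L+7\ln L,\,2L]$, and $s\ge1/2$. The trap will be a single color class that occupies an unusually sparse set.

We work in the pairing model. For $W\subset V$, let $e(W)$ be the number of edges inside $W$, and let $H_W(x)=|\{v\in W:x_v\ne1\}|$. Define
$$Y_t=\sum_{|W|=\lfloor n/q\rfloor}q^{-e(W)}\sum_{x:\,H_W(x)=t}e^{-\lambda J(x)},$$
$$F=L+\frac d2\Big[\ln\Big(1-\frac sq\Big)-\frac{1-s}{q^2}\Big].$$

Let $\mathsf H$ denote entropy and $\mathsf D$ relative entropy. Consider a labeling of $V$ by a fixed finite alphabet, with empirical law $\rho$. Its *type* is the empirical law $\mu$ of the labels on oriented edges. By Stirling's formula, each attainable type has probability
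$$\exp\big[-\tfrac{dn}2\mathsf D(\mu\,\|\,\rho\otimes\rho)+O(\ln n)\big].\tag{9}$$
There are polynomially many types. We also use the variational inequality
$$\mu[\ln\psi]-\mathsf D(\mu\,\|\,\rho\otimes\rho)\le\ln(\rho\otimes\rho)[\psi],\qquad\psi\ge0.\tag{10}$$
Below, $o(1)$ refers to $n\to\infty$ and absorbs integer rounding. The constants in $O(q^{-3})$ and $O(L/q^2)$ are absolute.

**Lemma 8** *Whp, $n^{-1}\ln Y_0\ge F-O(L/q^2)$.*

**Proof.** Define a symmetric stochastic matrix $T$ by $T_{11}=0$ and, for $c,c'\ne1$,
$$T_{1c}=\frac1{q-1},\qquad T_{cc'}=\frac{(q-2)\,\psi_0(c,c')}{(q-1)(q-1-s)},$$
where $\psi_0(c,c')=1-s1_{\{c=c'\}}$. Its nontrivial eigenvalues are $-\frac1{q-1}$ and $-\frac{s(q-2)}{(q-1)(q-1-s)}$. Both have modulus at most $1/(q-1)$.

The law $\mu_0=T/q$ has uniform marginals. Put $\mathsf D_0=\mu_0[\ln(qT)]$. Choose attainable types tending to $\mu_0$ in which color 1 is used $\lfloor n/q\rfloor$ times. Let $X$ count the assignments of the chosen type. By (9),
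$$n^{-1}\ln\mathbb EX\to L-\tfrac d2\mathsf D_0.$$

For the second moment, continuity allows us to consider only types $\mu$ of pairs of assignments whose two projections equal $\mu_0$. If $\rho$ is the vertex law of such a type, then $R=q\rho$ is doubly stochastic. Apply (10) with $\psi=qT\otimes qT$. The exponential contribution of this type is at most
$$\mathsf H(\rho)-d\,\mathsf D_0+\tfrac d2\ln\operatorname{tr}(R^\top TRT).$$
Separating the constant eigenvector gives
$$\operatorname{tr}(R^\top TRT)\le1+\frac{\sum R_{ij}^2-1}{(q-1)^2}.$$
The entropy–energy theorem of (Achlioptas and Naor, 2005) states that, for $d\le2(q-1)\ln(q-1)$ and every row-stochastic $q\times q$ matrix $R$,
$$\frac d2\ln\Big(1+\frac{\sum R_{ij}^2-1}{(q-1)^2}\Big)\le\ln q+\frac1q\sum R_{ij}\ln R_{ij}.$$
The right side equals $2L-\mathsf H(\rho)$. Thus $\mathbb EX^2\le e^{o(n)}(\mathbb EX)^2$. By the Paley–Zygmund inequality, $X\ge\frac12\mathbb EX$ with probability at least $e^{-o(n)}$.

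On this event, taking $W$ to be the first color class gives
$$n^{-1}\ln Y_0\ge L+\tfrac d2\big(\mu_0[\ln\psi_0]-\mathsf D_0\big)-o(1).$$
A direct expansion yields
$$\begin{aligned}\mu_0[\ln\psi_0]-\mathsf D_0&=\frac2q\ln\frac{q-1}q+\Big(1-\frac2q\Big)\ln\frac{(q-1)(q-1-s)}{q(q-2)}\\&=\ln\Big(1-\frac sq\Big)-\frac{1-s}{q^2}+O(q^{-3}).\end{aligned}$$

Finally, switching two pairs changes $\ln Y_0$ by at most $2(\lambda+L)$. By Azuma's inequality for pairings (Wormald, 1999), a deviation of $\varepsilon n$ from its mean has exponentially small probability, for every $\varepsilon>0$. So the lower bound, known with probability $e^{-o(n)}$, holds whp up to an arbitrarily small error. ■

**Lemma 9** *Let $\delta=(\ln L)/L$ and $t=\lfloor\delta n/q\rfloor$. Then*
$$n^{-1}\ln\mathbb EY_t\le F-\frac{5(\ln L)^2}{2qL}+O(L/q^2)+o(1).$$

**Proof.** Fix a pair $(W,x)$ occurring in $Y_t$, and label $v$ by $(x_v,1_W(v))$. The weight of an edge is
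$$\psi=\big(1-s1_{\{\text{same color}\}}\big)\big(1-(1-q^{-1})1_{\{\text{both ends in }W\}}\big).$$
By (9) and (10), the expected weight of the pair is at most $n^{O(1)}\{(\rho\otimes\rho)[\psi]\}^{dn/2}$.

Let $m_cn$ vertices have color $c$, of which $w_cn$ lie in $W$. Let $bn/q$ vertices outside $W$ have color 1. Up to $o(1)$, we have $m_1=(1-\delta+b)/q$ and
$$\sum_cm_c^2\ge\frac1q+\frac{(b-\delta)^2}{q^2},\qquad\sum_cw_c^2\le\frac{1-2\delta(1-\delta)}{q^2}.$$
Consequently,
$$\begin{aligned}(\rho\otimes\rho)[\psi]&=1-s\sum_c m_c^2-(1-q^{-1})\Big(q^{-2}-s\sum_c w_c^2\Big)\\&\le1-\frac sq-\frac{1-s+2s\delta(1-\delta)+s(b-\delta)^2}{q^2}+q^{-3}.\end{aligned}$$
The number of pairs with a given $b$ is at most $q^n\binom{m_1n}{bn/q}\binom nt$. Using $\ln(1-s/q-z)\le\ln(1-s/q)-z$ for $z\ge0$, we get
$$n^{-1}\ln\mathbb EY_t\le F+q^{-1}\max_{b\ge0}\chi(b)+O(L/q^2)+o(1),$$
where
$$\chi(b)=\delta\ln\frac{eq}\delta-\sigma\delta(1-\delta)+h(b)-\frac\sigma2(b-\delta)^2,\qquad h(b)=b\ln\frac{e(1+b)}b.$$

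The function $h$ is concave, with $h(\delta)\le\delta\ln L$ and $0\le h'(\delta)\le\ln L$. Hence
$$h(b)-\frac\sigma2(b-\delta)^2\le\delta\ln L+\frac{(\ln L)^2}{2\sigma}\le\tfrac32\delta\ln L.$$
Also $\delta\ln(eq/\delta)\le\delta(L+\ln L)$ and $\sigma\delta(1-\delta)\ge\delta(L+5\ln L)$. Therefore $\chi(b)\le-\frac52\delta\ln L$. ■

**Proposition 3** *Condition (C3) holds whp.*

**Proof.** By Lemmas 8 and 9 and Markov's inequality, whp $Y_t\le e^{-n/(qL)}Y_0$. So some $W$ satisfies
$$\pi_\lambda(H_W=t)\le e^{-n/(qL)}\pi_\lambda(H_W=0).$$
Take $\Omega=\{H_W<t\}$. Then $\partial\Omega\subset\{H_W=t\}$. In every state of $\Omega$, more than half of $W$ has color 1, so $\Omega$ is disjoint from its image under the exchange of colors 1 and 2. ■

## 7 Main results

The three propositions give the following answer to Problem **[F]**.

**Theorem 1** *Let $q$ be sufficiently large and assume (1). Fix $\lambda_*\in(0,\infty]$ such that*
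$$(1-e^{-\lambda_*})\,d/q\le\ln q-7\ln\ln q.$$
*Whp, for all finite $\lambda\in[0,\lambda_*]$ simultaneously, $\operatorname{gap}(P_\lambda)\ge1/(qn)$. Moreover, every non decreasing sequence of finite penalties in $[0,\lambda_*]$ satisfies, for $k>m$,*
$$1-a(P^{(m,k)})\le q^{n/2}\exp\Big[\frac{\lambda_kdn}4-\frac{k-m}{qn}\Big].\tag{11}$$

**Proof.** Let $f$ be an eigenfunction of $-\mathcal L$ with eigenvalue $\gamma>0$. By Lemma 1, (C1) and (C2),
$$\tfrac12\gamma\mathcal N=\pi[(\mathcal Lf)^2]\ge\Big(\frac\ell{480}-CL^6\Big)\mathcal N.$$
Since $\ell\ge L^7/4$, we have $\gamma\ge1$. By irreducibility, the gap of $\mathcal L$ is at least one. For $c\ne x_v$,
$$P_\lambda(x,x^{vc})=\frac1{qn}\min\Big(1,\frac{r_{vc}}{r_{vx_v}}\Big)\ge\frac{r_{vc}}{qn}.$$
Comparison of the Dirichlet forms proves the first claim.

Since $P_\lambda(x,x)\ge1/q$, every nontrivial eigenvalue has modulus at most $1-1/(qn)$. Put
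$$\mathcal V_\lambda(f)=\min_{b\in\mathbb R}\sum_xe^{-\lambda J(x)}(f(x)-b)^2.$$
Then $\mathcal V_\lambda(P_\lambda f)\le e^{-2/(qn)}\mathcal V_\lambda(f)$, and $\mathcal V_{\lambda'}\le e^{(\lambda-\lambda')dn/2}\mathcal V_\lambda$ for $\lambda'\le\lambda$. For $0\le f\le1$, iteration gives
$$\mathcal V_0(P^{(m,k)}f)\le\tfrac14q^ne^{\lambda_kdn/2}e^{-2(k-m)/(qn)}.$$
The oscillation of a function is at most $2\sqrt{\mathcal V_0}$, which proves (11). ■

**Theorem 2** *Let $q$ be sufficiently large and assume (1). Fix a finite $\lambda$ such that*
$$(1-e^{-\lambda})\,d/q\ge\ln q+7\ln\ln q.$$
*Whp, $\operatorname{gap}(P_\lambda)\le2e^{-n/(q\ln q)}$, and $a(P_\lambda^k)\le2ke^{-n/(q\ln q)}$ for all $k\ge1$.*

**Proof.** Let $\Omega$ be given by (C3). By symmetry, $\pi_\lambda(\Omega)\le1/2$. The stationary flow out of $\Omega$ is at most $\pi_\lambda(\partial\Omega)$, so the test function $1_\Omega$ gives the bound on the gap.

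A chain started from $\pi_\lambda(\cdot\mid\Omega)$ has law at most $\pi_\lambda/\pi_\lambda(\Omega)$ at every time. It therefore leaves $\Omega$ within $k$ steps with probability at most $ke^{-n/(qL)}$. The same holds for the disjoint image of $\Omega$. This gives the bound on $a(P_\lambda^k)$. ■

Both proofs apply to the single-site Gibbs sampler as well. Its transition probabilities $r_{vc}/(n\ell_v)$ are at least $r_{vc}/(qn)$, and its spectrum is nonnegative.

We turn to Problem **[S]**. When $\lambda_*=\infty$ is admissible, neither monotonicity nor any restriction on the growth of the penalties is needed.

**Corollary 1** *Let $q$ be sufficiently large and $q\le d\le q(\ln q-7\ln\ln q)$. Whp the following holds for all $\varepsilon\in(0,1)$. Put $\Lambda=4\ln(n/\varepsilon)$ and $t=\lceil dqn^2\Lambda\rceil$. If $k-m\ge t$ and $\lambda_j\ge\Lambda$ for $k-t<j\le k$, then*
$$\sup_\mu\|\mu P^{(m,k)}-\pi_\infty\|\le\varepsilon.$$
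*In particular, the chain is strongly ergodic with limit $\pi_\infty$ for every sequence $\lambda_k\to\infty$.*

**Proof.** By (11), every row of $P_\Lambda^t$ is within $\varepsilon/4$ of $\pi_\Lambda$. For $\lambda\in[\Lambda,\infty]$, corresponding rows of $P_\lambda$ and $P_\Lambda$ differ by at most $e^{-\Lambda}$. For large $n$ we have $te^{-\Lambda}\le\varepsilon/4$, uniformly in $\varepsilon$. Hence $\mu P^{(m,k)}$ and $\pi_\infty=\pi_\infty P_\infty^t$ are both within $\varepsilon/2$ of $\pi_\Lambda$. ■

Finally, we compare the threshold with reconstruction. Color the root of the $d$-regular tree uniformly, and propagate the colors by the kernel $Q(c,c')=(1-s1_{\{c=c'\}})/(q-s)$. *Non-reconstruction* means that the root becomes independent of generation $k$ as $k\to\infty$.

**Corollary 2** *Fix $a\in(1,2)$ and $\lambda$ with $1/a<1-e^{-\lambda}<1/\sqrt a$. For all sufficiently large $q$ and $d=\lfloor aq\ln q\rfloor$, non-reconstruction holds, and yet the gap of $P_\lambda$ is whp exponentially small in $n$.*

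**Proof.** The gap is bounded by Theorem 2. For non-reconstruction we use contraction of information, as in (Gu and Polyanskiy, 2023).

Let $\upsilon$ be the uniform law on the colors. The function $(z\ln z-z+1)/(z-1)^2$ is decreasing. Comparing with its value at $z=q$ gives $\mathsf D(p\|\upsilon)\ge(L-1)\|p-\upsilon\|_2^2$ for every law $p$. Hence
$$\mathsf D(pQ\|\upsilon)\le q\|pQ-\upsilon\|_2^2\le\eta\,\mathsf D(p\|\upsilon),\qquad\eta=\frac{qs^2}{(q-s)^2(L-1)}.$$
The branches below a vertex are independent given its color. So each additional generation multiplies the mutual information by at most $d\eta$. As $q\to\infty$, $d\eta\to as^2<1$. ■

For example, when $d\sim\frac32q\ln q$ the critical penalty tends to $\ln3\approx1.10$, whereas non-reconstruction persists at least up to $\lambda=1.69$.

Theorem 2 concerns a fixed finite penalty and the worst initial state. It does not exclude that a chain started at $\lambda=0$ stays close to equilibrium beyond the critical penalty. The behavior inside the window $|s(\lambda)d/q-\ln q|<7\ln\ln q$, and for degrees above the range (1), is not determined here.

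## References

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. In *Proc. 49th FOCS*, pages 793–802.

Achlioptas, D. and Naor, A. (2005). The two possible values of the chromatic number of a random graph. *Ann. of Math.*, 162:1335–1351.

Anastos, M. and Frieze, A. (2018). On the connectivity threshold for colorings of random graphs and hypergraphs. arXiv:1803.05246.

Bakry, D., Barthe, F., Cattiaux, P., and Guillin, A. (2008). A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*, 13:60–66.

Ben Arous, G. and Jagannath, A. (2024). Shattering versus metastability in spin glasses. *Comm. Pure Appl. Math.*, 77:139–176.

Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26:495–519.

Boudou, A.-S., Caputo, P., Dai Pra, P., and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*, 232:222–258.

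Chen, X., Chen, Z., Chen, Z., Yin, Y., and Zhang, X. (2025). Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.

Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures Algorithms*, 13:99–124.

Dyer, M. and Frieze, A. (2003). Randomly coloring graphs with lower bounds on girth and maximum degree. *Random Structures Algorithms*, 23:167–179.

Galanis, A. and Zhang, X. (2026). Sampling colourings of $G(n,d/n)$ down to non-reconstruction. arXiv:2611.40185.

Geman, D. (1990). Random fields and inverse problems in imaging. In *Lecture Notes in Math.* 1427, pages 113–193. Springer.

Göbel, A., Jenssen, M., Michelen, M., Pappik, M., Perkins, W., and Schiller, L. (2026). A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545.

Gu, Y. and Polyanskiy, Y. (2023). Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems. *Comm. Math. Phys.*, 404:769–831.

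Helffer, B. and Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *J. Statist. Phys.*, 74:349–409.

Kemkes, G., Pérez-Giménez, X., and Wormald, N. (2010). On the chromatic number of random $d$-regular graphs. *Adv. Math.*, 223:300–328.

Schiller, L. (2026). Glauber dynamics for antiferromagnetic spin systems on $G(n,d/n)$: rapid mixing up to uniqueness for colorings and beyond uniqueness for Potts and hard-core. arXiv:2611.12444.

Wormald, N. (1999). Models of random regular graphs. In *Surveys in Combinatorics*, pages 239–298. Cambridge University Press.

Yao, J. (1999). On constrained simulation and optimization by Metropolis chains. Prépublication du SAMOS 114, Université Paris 1.

arXiv:2612.35408. Simulated annealing and non-reconstruction for general spin systems on random regular graphs.

arXiv:2612.51126. The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings.
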